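# Max-cut classification in cryo-electron microscopy is better off without the true rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heterogeneous cryo-electron microscopy data set mixes images of several conformations of a molecule. Aizenbud and Shkolnisky proposed to sort such images by minimizing the within-class sum of common-line residuals over both the partition and the rotations. For fixed rotations this is a max-cut problem, and their guarantee assumes that the rotations and all common lines within a class are accurate. In noisy data only a small fraction $p$ of the lines is correct. We ask whether the cut then still follows the conformations, and whether it helps to use the true rotations.

We show that using them can destroy the classification. With the true rotations and two balanced classes, the Goemans–Williamson algorithm is exact for $p>2/141$. For $p<2/141$ it sorts the images by viewing direction and is no better than a random guess. The exact maximum cut also fails as $p\to0$. In contrast, the joint minimizer misclassifies a vanishing fraction of the $N$ images whenever $N^{-1/2}\log N\ll p\le 1/25$. It does so with wrong rotations: it gives nearly all images of a class almost the same viewing axis. Imposing this degeneracy on purpose yields a score that also handles unbalanced classes whose number is unknown.

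## 1 Introduction

Single particle cryo-electron microscopy (cryo-EM) recovers the structure of a molecule from noisy projection images taken in unknown orientations. A sample often contains several conformations, and the images must then be sorted by conformation. This is delicate, since a change of viewing direction may alter an image more than a change of conformation does.

One family of methods relies on common lines. The Fourier transforms of two projections of one structure agree along a line through the origin. The quality of this match can serve as an edge weight in a graph, which is then partitioned [2, 3]. Aizenbud and Shkolnisky [1] take as the weight the distance between the two copies of a detected line, after both are placed in space by estimated rotations. They minimize the total weight inside the classes, alternating between a least unsquared deviations (LUD) step [4] for the rotations and a max-cut step for the partition. For two balanced classes, they give a precision guarantee of $0.87-3.555\varepsilon$ for the max-cut step when the rotations and all within-class lines are $\varepsilon$-accurate. In their experiments, however, the proportion of correct lines drops to about 3%.

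That analysis suggests that the job of the rotation step is to supply the true rotations, and that the classification can only suffer when it fails. We ask whether this is so at low detection rates, and find that it is not. With the true rotations, the max-cut step fails below a constant detection rate, however many images are given (Theorem 4). The joint minimizer has no such limitation, although its rotations are far from the true ones (Theorem 5).

The reason is that a misdetected line is not neutral. Its mean weight is smallest when the two estimated viewing directions are parallel. If the rotations are fixed, the only way to profit from this is to group the images by view. If they are free, it is cheaper to make all viewing directions parallel, after which the misdetected lines favor no grouping of the views. The main work is to prove that the correct lines, distorted by this collapse, still hold each class together.

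The closest work besides [1] is that of Wang, Singer and Wen [4]. In the homogeneous setting, they observed numerically that LUD clusters the viewing directions, traced this to misdetected lines, and added a constraint to prevent it. We prove that the collapse occurs for the nonconvex score, and that the classification survives it. The outlier model is that of Singer and Shkolnisky [5], and we use the spectrum of the common lines operator computed by Hadani and Singer [6].

Other joint approaches to orientation and classification appear in [7, 8], without error bounds for misdetected lines. Fan, Khoo and Zhao [9] prove exact recovery of classes from measurements of full relative rotations. There the mean residual of an outlier does not depend on the estimates, so the effect studied here is absent. A competition between planted classes and latent geometry has been studied for spectral clustering in a different model [10].

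Section 2 sets up the model, and Section 3 computes the mean weights. Section 4 describes the estimators, and Section 5 states and proves the error bounds. Section 6 discusses what remains open.

## 2 Problem formulation

We are given $N$ images, divided into unknown classes $G_1,\dots,G_K$ of sizes $n_1,\dots,n_K$. The number $K\geq 2$ is fixed, and each $n_s/N$ is bounded below. The classes are *balanced* if $n_s=n=N/K$ for all $s$.

The rotations $R_1,\dots,R_N$ are independent and uniform on $SO(3)$. Thus the viewing directions $v_i=R_ie_3$ follow the uniform probability measure $\mu$ on $S^2$. Write
$$q(v,v')=\frac{v\times v'}{\|v\times v'\|}.$$
For $i<j$, the true common line is the pair $c_{ij}=R_i^Tq(v_i,v_j)$, $c_{ji}=R_j^Tq(v_i,v_j)$ of unit vectors in $e_3^\perp$.

The detected lines $(\tilde c_{ij},\tilde c_{ji})$ are independent given the rotations. If $i$ and $j$ are in the same class, the detected line is the true one with probability $p>0$. In all other cases, $\tilde c_{ij}$ and $\tilde c_{ji}$ are independent uniform unit vectors in $e_3^\perp$. For pairs from different classes, uniformity is also assumed in [1]. Unless stated otherwise, $p$ may depend on $N$.

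The score of [1], for rotations $\tilde R=(\tilde R_i)$ and a partition $\tilde G=(\tilde G_k)$, is
$$F(\tilde R,\tilde G)=\sum_k\ \sum_{i\ne j\in\tilde G_k}W_{ij},\qquad W_{ij}=\|\tilde R_i\tilde c_{ij}-\tilde R_j\tilde c_{ji}\|.$$
We call the sets $\tilde G_k$ *groups*, to distinguish them from the true classes.

**Definition 1.** The *error* of $\tilde G$ is the smallest fraction of images that must be reassigned to turn $\tilde G$ into $G$, up to relabeling. Its *pair precision* is $\sum_{k,s}|\tilde G_k\cap G_s|^2\big/\sum_k|\tilde G_k|^2$.

For balanced classes, a random partition has pair precision about $1/K$.

Throughout, $\varepsilon_N=N^{-1/2}\log N$, and $d$ is the angular distance on $S^2$. "With high probability" means with probability tending to $1$ as $N\to\infty$. Constants $C$ depend only on $K$ and on the lower bound for $n_s/N$.

## 3 The weight of a misdetected common line

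Let $f(u\cdot u')$ be the mean distance between independent uniform points of the great circles $u^\perp$ and $u'^\perp$. This is the mean weight of a misdetected line when the estimated viewing directions are $u$ and $u'$. Set
$$\alpha=\frac4\pi,\qquad \phi=f-\alpha,\qquad \kappa=\frac43-\alpha<0.0601.$$

**Lemma 2.** Let $P_l$ be the Legendre polynomials. Then
$$f(t)=\frac43-\sum_{l=2,4,\dots}b_lP_l(t),\qquad b_l=\frac{4P_l(0)^2}{(2l-1)(2l+3)}.$$
In particular $b_2=1/21$. Moreover, $\sum b_l=\kappa$, $\phi(\pm1)=0$, and $\frac1{14}(1-t^2)\le\phi(t)\le0.097$.

*Proof.* For unit vectors $a,b$ we have the classical, uniformly convergent expansion
$$\|a-b\|=\frac43-\sum_{l\ge1}\frac{4}{(2l-1)(2l+3)}P_l(a\cdot b).$$
By the addition theorem, the average of $P_l(a\cdot b)$ over $a\in u^\perp$ is $P_l(0)P_l(u\cdot b)$. Averaging twice gives the series.

The mean chord of a unit circle is $f(1)=\alpha$. Hence $\sum b_l=\kappa$ and $\phi=\sum b_l(1-P_l)$. The term $l=2$ gives the lower bound. Since $P_2\ge-\frac12$ and $|P_l|\le1$, we have $\phi\le\frac32b_2+2(\kappa-b_2)<0.097$. ∎

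The value $4/3$ used in [1] is the average of $f$ over uniform viewing directions. The small variation of $f$ around this average drives everything below.

Given $\tilde R$, put $O_i=\tilde R_iR_i^T$, $u_i=\tilde R_ie_3=O_iv_i$, and $r_{ij}=\|(O_i-O_j)q(v_i,v_j)\|$. Let $\lambda=(1-p)/p$. Then
$$\mathbb E[W_{ij}\mid R]=\begin{cases}\alpha-p\big(\alpha-r_{ij}-\lambda\phi(u_i\cdot u_j)\big)&\text{for }i,j\text{ in the same class},\\ \alpha+\phi(u_i\cdot u_j)&\text{otherwise.}\end{cases}\tag{1}$$
Let $\bar F(\tilde R,\tilde G)$ be the score with each weight replaced by (1). The next lemma is proved in Appendix B.

**Lemma 3.** With high probability, both of the following hold.

1. $|F-\bar F|\le2\varepsilon_NN^2$ for all $\tilde R$ and all partitions $\tilde G$, into any number of groups.
2. For each class $s$, a uniform index $i\in G_s$ can be coupled with a point $v\sim\mu$ so that $\mathbb E\,d(v,v_i)\le\varepsilon_N$.

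## 4 Algorithm description

We compare three ways of using the score.

**True rotations.** Set $\tilde R=R$ and $K=2$. Minimizing $F$ over $\tilde G$ is then the max-cut problem for the matrix $W$, with $W_{ii}=0$. Algorithm 1 of [1] applies the Goemans–Williamson algorithm [11] to it. This solves
$$\min\ \langle W,X\rangle\quad\text{subject to}\quad X\succeq0,\ \ X_{ii}=1,\tag{2}$$
factors a solution as $X=\Xi\Xi^T$, and returns the signs of $\Xi\zeta$ for a standard Gaussian vector $\zeta$.

**Estimated rotations.** Minimize $F$ over all rotations and all partitions into $K$ groups. This is the problem that Algorithm 2 of [1] attacks by alternation. A *$\delta$-minimizer* is a pair with $F(\tilde R,\tilde G)\le\min F+\delta N^2$.

**Flat rotations.** Do the same under the constraint $\tilde R_ie_3=\pm e_3$ for all $i$. Each image may then only be rotated or reflected within one common plane. We call this the *flat problem*.

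## 5 Error bounds

### 5.1 True rotations

**Theorem 4.** Let there be two balanced classes, and let $\tilde R=R$. The following hold with high probability.

1. For fixed $p>2/141$, the Goemans–Williamson algorithm returns the true partition.
2. For fixed $p<2/141$, its error is $\frac12-o(1)$. Up to $o(N)$ images, it returns the partition by the sign of $v_i^TAv_i$, for some nonzero traceless symmetric matrix $A$.
3. For any $p$, every exact maximum cut has error at least $\frac12-Cp^{1/6}-o(1)$.

Part 3 shows that the failure at small $p$ is not an artifact of the relaxation.

*Proof.* Encode cuts by vectors $\sigma\in\{\pm1\}^N$, and let $\sigma^*$ be the true one. The error of $\sigma$ is $\frac12-\frac1{2N}|\sigma\cdot\sigma^*|$. Put $f_{ij}=f(v_i\cdot v_j)$. By (1), for $i\ne j$,
$$\mathbb E[W_{ij}\mid R]=\Big(1-\frac p2\Big)f_{ij}-\frac p2\,\sigma_i^*f_{ij}\sigma_j^*.$$
Given $R$, the entries of $W$ above the diagonal are independent and bounded. Hence $\|W-\mathbb E[W\mid R]\|=O(\sqrt N)$ with high probability.

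Let $Y_{lm}$ be real spherical harmonics, orthonormal in $L^2(\mu)$, so that $(2l+1)P_l(v\cdot v')=\sum_mY_{lm}(v)Y_{lm}(v')$. For fixed $L$, the vectors
$$N^{-1/2}\big(Y_{lm}(v_i)\big)_i,\qquad N^{-1/2}\big(\sigma_i^*Y_{lm}(v_i)\big)_i,\qquad l\le L,$$
are asymptotically orthonormal by the law of large numbers. Truncating the series for $f$ at $L$ changes $\mathbb E[W\mid R]/N$ by at most $\sum_{l>L}b_l$ in operator norm.

Now let $L\to\infty$ slowly. Then $W/N$ is within $o(1)$ in operator norm of a symmetric matrix whose negative eigenvalues are as follows:

- $-\frac23p$, with multiplicity one;
- $-\beta$, where $\beta=(1-\frac p2)\frac{b_2}5=\frac{2-p}{210}$, with eigenspace spanned by the five vectors $(Y_{2m}(v_i))_i$;
- $-(1-\frac p2)\frac{b_l}{2l+1}$ for even $l\ge4$, all of which exceed $-\beta/2$.

Note that $\frac23p>\beta$ exactly when $p>2/141$.

*Part 1.* We use the standard dual certificate, as in [12]. Let $\Lambda=W+\operatorname{diag}(h)$, where $h_i=-\sigma_i^*\sum_jW_{ij}\sigma_j^*$. Then $\Lambda\sigma^*=0$.

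Given $R_i$ alone, the weights in row $i$ are independent. Their mean is $\frac43(1-p)$ inside the class and $\frac43$ outside it. By Hoeffding's inequality, $h_i/N=\frac23p+o(1)$ uniformly in $i$.

The second smallest eigenvalue of $\Lambda/N$ is therefore $\frac23p-\beta+o(1)>0$. Hence $\Lambda\succeq0$, with kernel spanned by $\sigma^*$. For feasible $X$ we have $\langle W,X\rangle=\langle\Lambda,X\rangle-\sum h_i$. So $\sigma^*\sigma^{*T}$ is the unique solution of (2), and its rounding is $\pm\sigma^*$.

*Part 2.* Let $\Pi$ be the orthogonal projection onto the span of the vectors $(Y_{2m}(v_i))_i$. For some $c>0$ depending on $p$,
$$W/N\succeq-\beta I+c(I-\Pi)-o(1)I.$$
The matrix $X^\circ=(P_2(v_i\cdot v_j))$ is feasible, and its range lies in that span. Thus $\langle W,X^\circ\rangle/N^2=-\beta+o(1)$. Every feasible matrix has trace $N$, so a solution $X=\Xi\Xi^T$ must satisfy $\|(I-\Pi)\Xi\|_F^2=o(N)$.

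Let $\xi_i$ and $\eta_i$ be the rows of $\Xi$ and $(I-\Pi)\Xi$. The signs of $\xi_i\cdot\zeta$ and $(\xi_i-\eta_i)\cdot\zeta$ differ with probability at most $\|\eta_i\|$. Indeed, when $\|\eta_i\|<1$, the two vectors make an angle of at most $\arcsin\|\eta_i\|$.

Since $\sum\|\eta_i\|=o(N)$, the output agrees with the signs of $\Pi\Xi\zeta$ outside $o(N)$ entries. This vector has the form $(v_i^TAv_i)_i$. The sets $\{v:v^TAv>0\}$ have finite VC dimension, and both classes sample the same measure $\mu$. Hence $\sum_i\sigma_i^*\operatorname{sign}(v_i^TAv_i)=o(N)$ uniformly in $A$.

*Part 3.* Let $H(\sigma)=N^{-2}\sum_{i,j}f_{ij}\sigma_i\sigma_j$. By (1) and Lemma 3, a maximum cut $\sigma$ satisfies $H(\sigma)\le\min H+Cp+o(1)$.

For $a:S^2\to[-1,1]$, put $B(a)=\iint f(v\cdot v')a(v)a(v')\,d\mu\,d\mu$. Drawing independent signs with means $a(v_i)$ shows that $\min H\le\inf B+o(1)$.

Let $\sigma^{(s)}(v)=\mathbb E[\sigma_i\mid v]$ under the coupling of Lemma 3 for class $s$. Put $a=\frac12(\sigma^{(1)}+\sigma^{(2)})$ and $b=\frac12(\sigma^{(1)}-\sigma^{(2)})$. Then $|a|+|b|\le1$, and
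$$y:=\int|b|\,d\mu\ge|\sigma\cdot\sigma^*|/N.$$
By its definition, $f(v\cdot v')$ is $1$-Lipschitz in each direction, so $H(\sigma)=B(a)+o(1)$.

If $|h|\le|b|$, then $|a\pm h|\le1$. Therefore $B(a)+B(h)=\frac12\big(B(a+h)+B(a-h)\big)\ge\inf B$, which gives
$$B(h)\ge-Cp-o(1).\tag{3}$$
Let $t=(v\cdot e_3)^2$, let $m$ be its median under $|b|\mu$, and choose $h=|b|\operatorname{sign}(t-m)$. Then $\int h\,d\mu=0$. Since $|v\cdot e_3|$ is uniform on $[0,1]$, the set $\{|t-m|\le y^2/8\}$ has measure at most $y/2$. Hence
$$\int ht\,d\mu=\int|b|\,|t-m|\,d\mu\ge y^3/16.$$
The term $l=2$ of Lemma 2 now gives $B(h)\le-y^6/C$. Together with (3), this proves the claim. ∎

Part 1 is stable. If the rotations and the correct lines are perturbed by at most $\varepsilon$, each weight moves by at most $4\varepsilon$, and $\Lambda/N$ moves by at most $8\varepsilon$. Recovery thus stays exact while $8\varepsilon<\frac23p-\beta$. For $p=1$, the case treated in [1], this covers all $\varepsilon\le0.08$.

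### 5.2 Estimated rotations

**Theorem 5.** Let there be $K$ balanced classes. With high probability, the following hold for all $\delta\ge0$ and all $\delta$-minimizers $(\tilde R,\tilde G)$, with $\Delta=C(\delta+\varepsilon_N)/p$.

1. If $p\le1/25$ or $p\ge1/4$, the error of $\tilde G$ is at most $\Delta$. For the flat problem, this holds for every $p$.
2. If $p\le1/25$, there are unit vectors $z_1,\dots,z_K$ such that
$$\frac1N\sum_s\sum_{i\in G_s}\big(1-(\tilde R_ie_3\cdot z_s)^2\big)\le\Delta.$$
3. For every $p$, the pair precision of $\tilde G$ is at least $\frac{\pi(4-\pi)}4-\Delta>0.674-\Delta$.

For the true rotations, the average in part 2 tends to $2/3$ for any choice of axes. So when $\varepsilon_N\ll p\le1/25$, the minimizer finds the classes with rotations that are wrong by a constant amount.

Allowing $\delta>0$ has two consequences. First, angular errors of size $\varepsilon$ in the correct lines change $F$ by $O(\varepsilon pN^2)$, so they add only $C\varepsilon$ to the error. Second, replacing $SO(3)$ by a finite net gives a dense constraint satisfaction problem. For fixed $\delta$, a $\delta$-minimizer can therefore be found in time polynomial in $N$ [13], though with impractical constants.

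The proof has four steps.

1. Replace the images of a class by a measure, and the score by a *gain* (Lemma 7).
2. Show that a flat placement of a whole class has a large gain (Lemma 8), and that flattening pays when $p$ is small (Lemma 9).
3. Show that a good placement of most of a class attracts every other image of that class, whatever its viewing direction (Lemma 10).
4. Deduce that splitting a class always loses gain (Lemma 11).

**Definition 6.** A *state* is a pair $(v,O)\in S^2\times SO(3)$, and its estimated viewing direction is $u=Ov$. A *configuration* is a measure $\nu$ on states whose $v$-marginal is at most $\mu$. It is *full* if this marginal equals $\mu$, and *flat* if $u=\pm e_3$ almost everywhere. Its mass is $|\nu|$. We set
$$\rho(\nu)=\iint\|(O-O')q(v,v')\|\,d\nu\,d\nu,\qquad\Phi(\nu)=\iint\phi(u\cdot u')\,d\nu\,d\nu,$$
and define its *gain* by
$$g(\nu)=\alpha|\nu|^2-\rho(\nu)-\lambda\Phi(\nu).$$
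Let $g^*$ be the supremum of $g$ over full configurations. In the flat problem, the supremum is over full flat configurations.

The next two lemmas are proved in Appendices B and A, respectively.

**Lemma 7.** For classes that need not be balanced, the following hold with high probability.

1. Some $\tilde R$ satisfies $F(\tilde R,G)\le(\alpha-pg^*)\sum_sn_s^2+C\varepsilon_NN^2$. In the flat problem, it can be taken flat.
2. For every $(\tilde R,\tilde G)$ there are configurations $\nu_{ks}$, with $\sum_k\nu_{ks}$ full for each $s$, such that
$$F(\tilde R,\tilde G)\ge\alpha\sum_k|\tilde G_k|^2-p\sum_sn_s^2\sum_kg(\nu_{ks})-C\varepsilon_NN^2.$$
The $u$-marginal of $\nu_{ks}$ puts mass $1/n_s$ on $u_i$ for each $i\in\tilde G_k\cap G_s$.

**Lemma 8.** There is a full flat configuration with $\rho=D:=(\pi-2)^2/\pi<0.4149$. Hence $g^*\ge\alpha-D=4-\pi$.

**Lemma 9.** Let $\nu$ have mass $x>0$. There is a unit vector $z$ with $\int(1-(u\cdot z)^2)\,d\nu\le14\Phi(\nu)/x$. There is also a flat configuration $\hat\nu$, with the same $v$-marginal as $\nu$, such that
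$$\rho(\hat\nu)\le\rho(\nu)+\frac{56}{\pi x}\Phi(\nu).$$

*Proof.* Draw $z$ from the $u$-marginal of $\nu/x$. By Lemma 2, the first inequality holds on average, and hence for some $z$. A common rotation of all $O$ changes neither $\rho$ nor $\Phi$, so we may assume $z=e_3$.

Replace each state $(v,O)$ by $(v,TO)$, where $T$ is the smallest rotation taking $u$ to $\pm e_3$. Its angle $\theta$ satisfies $\cos\theta=|u\cdot e_3|$. Let $P$ be the orthogonal projection onto $e_3^\perp$. A unit vector $a\perp u$ at angle $\psi$ from the axis of $T$ satisfies
$$\|Ta-Pa\|=(1-\cos\theta)|\sin\psi|.$$
Apply this to $a=Oq$ and $a'=O'q$, where $q=q(v,v')$. Since $P$ is a contraction,
$$\|Ta-T'a'\|\le\|a-a'\|+(1-\cos\theta)|\sin\psi|+(1-\cos\theta')|\sin\psi'|.$$
For a fixed state $(v,O)$ and $v'\sim\mu$, the angle $\psi$ is uniform. So the integral of $|\sin\psi|$ over the second state is at most $2/\pi$. Thus
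$$\rho(\hat\nu)\le\rho(\nu)+\frac4\pi\int(1-\cos\theta)\,d\nu.$$
Finally, $1-\cos\theta\le1-(u\cdot e_3)^2$. ∎

The attraction that $\nu$ exerts on a new image with viewing direction $v_0$ is measured by the $3\times3$ matrix
$$M(v_0)=\int Oq\,q^T\,d\nu(v,O),\qquad q=q(v_0,v).$$

**Lemma 10.** For every configuration $\nu$ of mass $x$ and every $v_0\in S^2$,
$$\|M(v_0)\|_F^2\ge\frac65\big(x^2-\rho(\nu)\big)-\frac7{10}x.$$

*Proof.* We use the following theorem of Hadani and Singer [6]. On square integrable tangent fields of $S^2$, consider the self-adjoint operator
$$(\mathcal L\ell)(v)=\int q(v,v')q(v,v')^T\ell(v')\,d\mu(v').$$
Its nonzero eigenvalues are $(-1)^{j-1}/(j(j+1))$, $j\ge1$, with multiplicities $2j+1$. The eigenspace of $\frac12$ consists of the fields $(I-vv^T)a$ with $a\in\mathbb R^3$, whose squared norm is $\frac23\|a\|^2$. Thus $\mathcal L\preceq\frac1{12}I$ on the orthogonal complement of these fields.

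Let $\omega\le1$ be the density of the $v$-marginal of $\nu$, and put
$$Z(v)=\omega(v)\,\mathbb E[O\mid v]\,(I-vv^T).$$
The rows of $Z$ are tangent fields. Also $\|Z(v)\|\le\omega(v)$ in operator norm, so $\int\|Z\|_F^2\,d\mu\le2x$.

Unit vectors satisfy $\|a-b\|\ge\frac12\|a-b\|^2=1-a\cdot b$. Applying this, and then the spectral bound to each row of $Z$, gives
$$x^2-\rho(\nu)\le\iint Z(v)q\cdot Z(v')q\,d\mu\,d\mu\le\frac{2x}{12}+\frac5{12}\cdot\frac32\Big\|\int Z\,d\mu\Big\|_F^2,\tag{4}$$
where $q=q(v,v')$.

Choose coordinates with $v_0=e_3$. From now on let $q=q(v_0,v)$ and $w=v\times q$. Since $I-vv^T=qq^T+ww^T$,
$$\int Z\,d\mu=M+V,\qquad M=M(v_0),\quad V=\int Zw\,w^T\,d\mu.$$
The third column of $M$ vanishes. Write $V=V_1+V_2$, where $V_2$ retains only the third column.

The three coordinates of $w$ are orthogonal in $L^2(\mu)$, with squared norms $\frac16,\frac16,\frac23$. Bessel's inequality gives
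$$6\|V_1\|_F^2+\tfrac32\|V_2\|_F^2\le\int\|Zw\|^2\,d\mu\le x.$$
Using $\frac32(a+b)^2\le2a^2+6b^2$, we obtain
$$\tfrac32\|M+V\|_F^2=\tfrac32\|M+V_1\|_F^2+\tfrac32\|V_2\|_F^2\le2\|M\|_F^2+x.$$
Substituting in (4) gives $x^2-\rho(\nu)\le\frac56\|M\|_F^2+\frac7{12}x$. ∎

For a full configuration, this bound is positive exactly when $\rho<5/12=0.4166\ldots$, and Lemma 8 provides $D=0.4148\ldots$. This small gap is what the next proof uses.

**Lemma 11.** Let $\nu_1,\dots,\nu_L$ be configurations whose sum is full. Let $\nu_1$ be the heaviest, with mass $x=1-y$. Suppose that $\lambda\ge24$, or that $\lambda\le3$, or that we are in the flat problem and all $\nu_k$ are flat. Then
$$\sum_kg(\nu_k)\le g^*-\frac y{200}.$$
If $\lambda\ge24$, the right side can be lowered further by $\Phi(\nu_1)$.

*Proof.* **Step 1: even splits.** We have $g(\nu_k)\le\alpha|\nu_k|^2-\lambda\Phi(\nu_k)$ and $\sum|\nu_k|^2\le\min(x,\ x^2+y^2)$. If $x\le0.79$, this minimum is at most $0.6682$. Since $0.6682\,\alpha<4-\pi-0.007$, the claim follows from Lemma 8. From now on, assume $y<0.21$.

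**Step 2: reduction to one configuration.** The pieces with $k\ge2$ contribute at most $\alpha y^2$. If $\lambda\ge24$, Lemma 9 replaces $\nu_1$ by a flat $\hat\nu$ with $g(\hat\nu)\ge g(\nu_1)+\Phi(\nu_1)$, because $56/(0.79\pi)<23$. It therefore suffices to prove
$$g(\nu)+\alpha y^2\le g^*-\frac y{200}\tag{5}$$
for a configuration $\nu$ of mass $x$, in two cases:

- (A) $\nu$ is flat. Here we put $E=D$.
- (B) $\lambda\le3$, in the unrestricted problem. Here we put $E=0.181$.

In both cases $g^*\ge\alpha-E$. In (A) this is Lemma 8. In (B), the full configuration $O\equiv I$ has gain $\alpha-\lambda\kappa$.

If $\rho(\nu)\ge E-2\alpha xy+y/200$, then (5) follows from $g(\nu)\le\alpha x^2-\rho(\nu)$. So we assume
$$\rho(\nu)<E-2\alpha xy+y/200.\tag{6}$$
Lemma 10 then gives, for every $v_0$,
$$\|M(v_0)\|_F^2\ge\tfrac12-\tfrac65E+1.34y-1.86y^2\ge\tfrac12-\tfrac65E+0.94y.\tag{7}$$

We will add to $\nu$ a configuration $\nu'$ of mass $y$, so that $\nu+\nu'$ is full. Since $M(v_0)v_0=0$, we can write
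$$M(v_0)=m_1a_1c_1^T+m_2a_2c_2^T,$$
where $m_1,m_2\ge0$, the vectors $c_1,c_2$ are an orthonormal basis of $v_0^\perp$, and $a_1,a_2$ are orthonormal. In case (A) we can take $a_1,a_2\perp e_3$. Make these choices measurably in $v_0$, and let $O^*(v_0)$ be the rotation taking $c_j$ to $a_j$. With $q=q(v_0,v)$,
$$\int O^*(v_0)q\cdot Oq\,d\nu=m_1+m_2\ge\|M(v_0)\|_F.\tag{8}$$

**Step 3: case (A).** By (7), $\|M(v_0)\|_F^2\ge0.002+0.94y\ge(1.75y+0.01)^2$.

Give each missing direction $v_0$ the flat state $(v_0,UO^*(v_0))$. Here $U$ is a rotation about $e_3$ by a random angle with density $(1+\cos\theta)/2\pi$. The function $2|\sin(\theta/2)|$ has mean $\alpha$, and its product with $\cos\theta$ has mean $-\alpha/3$. Also $\mathbb EU=\frac12I$ on $e_3^\perp$. Hence, for unit vectors $a,b\perp e_3$ and independent copies $U,U'$,
$$\mathbb E\|Ua-b\|=\alpha-\frac\alpha3\,a\cdot b,\qquad\mathbb E\|Ua-U'b\|=\alpha-\frac\alpha6\,a\cdot b.$$
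Since $\Phi$ vanishes on flat configurations, (8) yields
$$g^*\ge g(\nu+\nu')\ge g(\nu)+2y\cdot\frac\alpha3(1.75y+0.01)-\frac\alpha6y^2=g(\nu)+\alpha y^2+\frac{\alpha y}{150}.$$
This proves (5).

**Step 4: case (B).** Since $\rho(\nu)\ge0$ and $2\alpha x>2$, inequality (6) forces $y<0.091$. Then (7) gives
$$\|M(v_0)\|_F^2\ge0.2828+0.94y\ge(0.53+0.8y)^2.$$
Give each missing direction the state $(v_0,O^*(v_0))$. Unit vectors satisfy $\|a-b\|\le\frac32-a\cdot b$, and $\lambda\phi\le0.291$ by Lemma 2. By (8), the gain of a new state against $\nu$ is at least
$$(\alpha-0.291-1.5)x+0.53+0.8y\ge0.01+1.3y.$$
A pair of new states gains at least $\alpha-2.291$. Therefore
$$g^*\ge g(\nu)+2y(0.01+1.3y)+(\alpha-2.291)y^2\ge g(\nu)+\alpha y^2+0.02y,$$
which proves (5). ∎

*Proof of Theorem 5.* The two parts of Lemma 7 show that a $\delta$-minimizer satisfies
$$\alpha\Big(\sum_k|\tilde G_k|^2-Kn^2\Big)+pn^2\sum_s\Big(g^*-\sum_kg(\nu_{ks})\Big)\le C(\delta+\varepsilon_N)N^2.\tag{9}$$
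The first bracket equals $\sum_k(|\tilde G_k|-n)^2$. Let $\tilde G_{k(s)}$ be a group containing the largest part of $G_s$, and let $y_s$ be the fraction of $G_s$ outside it. Below, the constant in $\Delta$ may increase from line to line.

The conditions $p\le1/25$ and $p\ge1/4$ mean $\lambda\ge24$ and $\lambda\le3$. Under the hypotheses of part 1, Lemma 11 and (9) give
$$\sum_sy_s\le\Delta,\qquad\sum_k(|\tilde G_k|-n)^2\le\Delta n^2.$$
We may assume that $\Delta$ is small, since otherwise the claim is trivial after enlarging $C$. Then no group contains most of two classes. So $s\mapsto k(s)$ is a bijection, and the error is at most $\frac1K\sum y_s$. This proves part 1.

For $p\le1/25$, Lemma 11 also gives $\sum_s\Phi(\nu_{k(s)s})\le\Delta$. Each of these configurations has mass at least $1/K$. The first claim of Lemma 9, together with the bound on $\sum y_s$, proves part 2.

For part 3, let $S=\sum_{k,s}|\tilde G_k\cap G_s|^2$, $T=\sum_k|\tilde G_k|^2$, and $\tau=\pi(4-\pi)/4$. Insert $g(\nu)\le\alpha|\nu|^2$ and $g^*\ge\alpha\tau$ in (9). This gives
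$$S\ge\tau Kn^2+\frac{T-Kn^2}p-\Delta N^2\ge\tau T-\Delta N^2.$$
Dividing by $T\ge N^2/K$ completes the proof. ∎

### 5.3 Unbalanced classes

Aizenbud and Shkolnisky observe that their score favors groups of equal size, and suggest looking for a formulation that does not. In the flat problem every misdetected line has mean weight exactly $\alpha$, so this bias can be subtracted. The result is a correlation clustering score [14]:
$$F_\gamma(\tilde R,\tilde G)=F(\tilde R,\tilde G)-\Big(\frac4\pi-\gamma\Big)\sum_k|\tilde G_k|^2.$$

**Theorem 12.** Let $0<\gamma\le p/800$, and let the classes be balanced or not. Minimize $F_\gamma$ over flat rotations and over partitions into any number of groups. With high probability, every minimizer has error at most $C\varepsilon_N/\gamma$.

The estimator needs a lower bound on $p$, but neither $K$ nor the class sizes.

*Proof.* Define $k(s)$ and $y_s$ as above. Let $J$ be the number of ordered pairs of images that share a group but not a class. Then $\sum_k|\tilde G_k|^2\ge J+\sum_sn_s^2(1-2y_s)$. Comparing a minimizer with the true partition through Lemmas 7 and 11 gives
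$$\gamma J+\Big(\frac p{200}-2\gamma\Big)\sum_sn_s^2y_s\le C\varepsilon_NN^2.$$
The bracket is at least $2\gamma$. Hence $J/N^2$ and $\sum y_s$ are at most $C\varepsilon_N/\gamma$. When this bound is small, the groups $\tilde G_{k(s)}$ are distinct, and the error is at most $\max_sy_s$. Otherwise the claim is trivial after enlarging $C$. ∎

## 6 Conclusion

At low detection rates, the score of [1] cannot deliver both the classes and the rotations. With the true rotations it sorts the images by view, and for the Goemans–Williamson algorithm the change occurs exactly at $p=2/141$. With free rotations it gives up the viewing directions and recovers the classes. This suggests classifying before applying devices, such as the constraint of [4], that prevent the collapse.

Our results have three limitations. For unrestricted rotations and $1/25<p<1/4$, we prove only the pair precision bound $0.674$; whether the error vanishes in this range remains open. Theorem 5 concerns global near-minimizers, and we do not show that the alternating algorithm of [1] reaches them. Finally, the constants rely on uniform viewing directions and on uniformly random lines between different classes, and we have not tested the conclusions on images.

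## Appendix A. Proof of Lemma 8

For $v$ in the upper hemisphere, let $O(v)=O(-v)$ be the smallest rotation taking $v$ to $e_3$. This defines a full flat configuration. To compute $\rho$, we may take $v,v'$ uniform in the upper hemisphere. Let $\theta,\theta'$ be their polar angles, and let $\psi\in[0,\pi]$ be the difference of their azimuths.

The smallest rotation $T$ taking $v$ to $v'$ fixes $q=q(v,v')$. So $O(v')TO(v)^{-1}$ takes $O(v)q$ to $O(v')q$. This composition is parallel transport around the spherical triangle $e_3,v,v'$. It is therefore a rotation about $e_3$ through the area $A$ of the triangle, and the residual equals $2\sin(A/2)$.

With $t=\tan\frac\theta2\tan\frac{\theta'}2\le1$, the classical formula for the spherical excess reads $\tan\frac A2=t\sin\psi/(1+t\cos\psi)$. Averaging over $\psi$ gives
$$\frac1\pi\int_0^\pi\frac{2t\sin\psi}{\sqrt{1+2t\cos\psi+t^2}}\,d\psi=\frac{4t}\pi.$$
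Since $\int_0^{\pi/2}\tan\frac\theta2\,\sin\theta\,d\theta=\frac\pi2-1$, we obtain $\rho=\frac4\pi(\frac\pi2-1)^2=D$. ∎

## Appendix B. Concentration and transport

*Proof of Lemma 3.* Condition on $R$, and fix $(\tilde R,\tilde G)$. The score is a sum of at most $N^2/2$ independent terms in $[0,4]$. By Hoeffding's inequality,
$$\mathbb P\big(|F-\bar F|>\varepsilon_NN^2\big)\le2\exp\big(-\tfrac14N\log^2N\big).$$
A $1/N$-net of $SO(3)$ has $O(N^3)$ points, and there are at most $N^N$ partitions. We may therefore take a union bound over these $e^{O(N\log N)}$ choices. Rounding $\tilde R$ to the net changes each of $F$ and $\bar F$ by at most $2N$. This proves part 1.

Ambrosio, Stra and Trevisan [15, Theorem 1.1] show that on a compact surface without boundary, the expected squared quadratic Wasserstein distance between the uniform measure and the empirical measure of $n$ uniform points is $O(\log n/n)$. Part 2 follows from Markov's inequality. ∎

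*Proof of Lemma 7.* For part 1, choose a full configuration $\nu$ with $g(\nu)\ge g^*-\varepsilon_N$, flat if required. Draw each $O_i$ independently from its conditional law given $v=v_i$, and set $\tilde R_i=O_iR_i$.

The states $(v_i,O_i)$ are independent with law $\nu$. By (1), $\bar F(\tilde R,G)$ is a sum of $K$ U-statistics with kernel in $[0,2]$. Its mean is $(\alpha-pg(\nu))\sum_sn_s(n_s-1)$, and its variance is $O(N^3)$. Chebyshev's inequality and Lemma 3 give the claim.

For part 2, let $(i,v)$ follow the coupling of Lemma 3 for class $s$, and let $T$ be a smallest rotation taking $v$ to $v_i$. Define $\nu_{ks}$ as the law of $(v,O_iT)$, restricted to the event $i\in\tilde G_k$. The sum over $k$ is full. Since $O_iTv=u_i$, the $u$-marginal is as claimed, and the $\phi$ terms in (1) are unchanged.

It remains to compare the residuals. Take an independent copy $(j,v',T')$ with $j\ne i$. Put $q=q(v,v')$, $q_{ij}=q(v_i,v_j)$, and $e=d(v,v_i)+d(v',v_j)$. Then $\|q-q_{ij}\|\le2e/\|v\times v'\|$, and so
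$$\big|\,\|(O_iT-O_jT')q\|-r_{ij}\big|\le e+2\|q-q_{ij}\|\le\frac{5e}{\|v\times v'\|}.$$
For each $v$ we have $\int\|v\times v'\|^{-1}d\mu(v')=\pi/2$. Hence the expectation of the right side is at most $5\pi\varepsilon_N$.

In $\bar F$, pairs from different classes have weight at least $\alpha$ by (1), and the diagonal terms account for $O(N)$. Summing (1) over the groups and applying Lemma 3 completes the proof. ∎
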